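# Bridge Formulations for Survivable Network Design: Exactness on Series-Parallel Graphs for Arbitrary Node Types

Claude

*Autonomous unpublished manuscript*

To justify their directed formulation for unitary network design problems, Magnanti and Raghavan direct the bridges of a design and split every other edge equally between its two directions. Their formulation does not record which edges are bridges. We ask what is gained by recording this. We (1) give a bridge formulation, valid for all unitary problems, whose worst-case strength relative to the directed formulation is exactly 3/2; (2) show that, with a rounding of odd requirements, it describes the convex hull of survivable networks on every series-parallel graph, for arbitrary node types and integer edge bounds; and (3) show that, when every type is 0, 1, or even, the directed formulation is always exact precisely on outerplanar graphs, and the bridge formulation precisely on series-parallel graphs. A five-node example shows that exactness does not extend to general unitary requirements. It also disproves the conjecture that the directed formulation is independent of its root.

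**Keywords:** network design; survivability; directed formulations; extended formulations; series-parallel graphs; orientations

## 1. INTRODUCTION

A network built to survive link failures usually has two layers: a well-connected core that serves the important sites, and trees that attach the other sites to it. Undirected cuts model the first layer well and directed cuts the second. This article concerns how to combine them.

**Network Design Problem with Connectivity Requirements (NDC):** The data are a graph $G=(N,E)$, costs $c\ge 0$, integer bounds $b\ge 0$, and integer requirements $r_{ij}\ge0$. A *design* is a nonnegative integer vector $x$ of edge multiplicities that provides $r_{ij}$ edge-disjoint paths between each pair $i,j$. We seek a cheapest design with $x\le b$.

The problem is *unitary* if the requirements force all required nodes into one component. In the *survivable network design problem* (SND), each node has a *type* $r_v$, and $r_{ij}=\min\{r_i,r_j\}$.

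Building on Chopra [3] and Goemans [8], Magnanti and Raghavan [14] gave a directed formulation for all unitary problems. Their validity proof directs the bridges of a design away from a root and gives every other edge the value 1/2 in each direction. The linear program forgets this distinction, so one unit of capacity may serve both as part of the core and as a fully directed bridge. We ask how much strength is lost in this way, and on which graphs nothing else is lost.

The answer leads to series-parallel graphs. Table 1 lists the closest earlier results.

TABLE 1. Exact descriptions for the SND problem on series-parallel graphs.

| Node types | Description |
|---|---|
| $\{0,1\}$ | Directed cuts [9, 19] |
| $\{2\}$, $\{0,2\}$ | Cuts [15, 1] |
| $\{k\}$ | Cuts and partition-type inequalities [5] |
| $\{0,k\}$ with $k$ even; all types even | Cuts [6, 12] |
| $\{1,2\}$, on a subclass containing the outerplanar graphs | Cuts and partition inequalities [4] |
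| Arbitrary | Theorem 3.2 |

Raghavan [20] solves the case $\{0,1,2\}$ on these graphs by dynamic programming. Dynamic programs yield extended formulations [17], but these are tied to a decomposition of the graph, and their states multiply as the types grow. Our formulation consists of cut constraints and has a flow version of size $O(|N||E|)$, whatever the types. Of the earlier results in Table 1, we use only the first.

Section 2 presents the bridge formulation and determines its strength. Section 3 treats odd types and states the main theorem, which Sections 4 and 5 prove. Section 6 shows where exactness ends, and Section 7 concludes.

### 1.1. Notation

Each edge $e=\{i,j\}$ defines two arcs, $(i,j)$ and $(j,i)$. For an edge vector $z$, $z(\delta S)$ is its total on the cut defined by $S$. For an arc vector $y$, $y^-(S)$ and $y^+(S)$ are its totals on the arcs entering and leaving $S$. The largest requirement between $S$ and its complement is $\operatorname{econ}(S)$. For an integer $k$, we put $k^-=\lceil k/2\rceil$ and $k^+=\lfloor k/2\rfloor$.

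A graph is *series-parallel* if it has no $K_4$ minor, and *outerplanar* if it has neither a $K_4$ nor a $K_{2,3}$ minor. All formulations are linear programs in nonnegative variables that minimize $cx$. A formulation is *exact* if its projection onto $x$ is the convex hull of the designs with $x\le b$.

## 2. FORMULATIONS FOR THE UNITARY NDC PROBLEM

Fix a required node $\rho$ as the root. The model of [14] is the following.

**Directed Cut Formulation:**

$$y^-(S)\ge \operatorname{econ}(S)/2\quad\text{if }\operatorname{econ}(S)\ge2,\tag{1a}$$
$$y^-(S)\ge 1\quad\text{if }\operatorname{econ}(S)=1,\ \rho\notin S,\tag{1b}$$
$$y_{ij}+y_{ji}\le x_e\le b_e\quad\text{for all }e=\{i,j\}.\tag{1c}$$

We give the bridges their own variables $w$ and the other edges variables $z$. Constraints resembling (2b) occur in the ring star problem [13].

**Bridge Formulation:**

$$z(\delta S)\ge \operatorname{econ}(S)\quad\text{if }\operatorname{econ}(S)\ge2,\tag{2a}$$
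$$\tfrac12 z(\delta S)+w^-(S)\ge 1\quad\text{if }\operatorname{econ}(S)=1,\ \rho\notin S,\tag{2b}$$
$$z_e+w_{ij}+w_{ji}\le x_e\le b_e\quad\text{for all }e=\{i,j\}.\tag{2c}$$

Setting $y_{ij}=z_e/2+w_{ij}$ shows that (2) implies (1).

To see that (2) is valid, take the component of a design that contains $\rho$. Let $w$ direct its bridges away from $\rho$, and let $z$ count its other edges. Two or more edge-disjoint paths between the same nodes use no bridge, which gives (2a). A path from $\rho$ to a required node of $S$ enters $S$ either on a bridge directed into $S$ or on an edge of a cycle, which gives (2b).

We compare the two models by relative strength, in the sense of Goemans [10].

**Theorem 2.1.** *For every unitary problem and every root, the value of (2) is at most $3/2$ times the value of (1). The constant is best possible, even for SND problems with types in $\{1,2\}$ and $b=1$.*

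**Proof.** Let $(x,y)$ satisfy (1), and let $z\le x$ be a minimal solution of (2a). Suppose $\operatorname{econ}(S)=1$, $e\in\delta S$, and $z_e>0$. By minimality, $e$ lies in a cut $\delta S'$ that is tight in (2a). The symmetric difference $S\triangle S'$ separates the pair that defines $\operatorname{econ}(S')$. Hence
$$z(\delta S')\le z(\delta(S\triangle S'))\le z(\delta S')+z(\delta S)-2z_e,$$
and so $z(\delta S)\ge 2z_e$.

Put $q_{ij}=\min\{\max(y_{ij},z_e/2),\,b_e-z_e/2\}$. Then $q_{ij}\ge z_e/2$ and $q_{ij}+q_{ji}\le\min\{b_e,3x_e/2\}$.

Consider a set $S$ as in (2b). If $q\ge y$ on all entering arcs, then $q^-(S)\ge1$. Otherwise some entering arc has value $b_e-z_e/2\ge 1-z_e/2$, and the remaining entering arcs contribute at least $z_e/2$. Thus $z$ and $w=q-z/2$ give a solution of (2) of cost at most $\frac32cx$.

For the lower bound, let $n\ge2$. Take nodes $\rho,u_1,\dots,u_n$ of type 2 and $v_1,\dots,v_n$ of type 1, with edges $\rho u_i$ of cost 0 and $u_iv_j$ of cost 1. Set
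$$y_{\rho u_i}=1-1/n,\qquad y_{u_i\rho}=y_{u_iv_j}=1/n,\qquad y_{v_ju_i}=1/n^2.$$
With these capacities every node can receive one unit from $\rho$, and every $u_i$ can return one unit. So (1) has value at most $n+1$.

In (2), the cuts around the $u_i$ force a total $Z\ge n$ of $z$ on the edges of cost 1. Summing (2b) over the $v_j$ shows that the cost is at least $n+Z/2\ge 3n/2$. ∎

## 3. DIRECTING ODD REQUIREMENTS

In Sections 3–5 we consider the SND problem, with $\rho$ a node of largest type. A design must then provide $r_v$ edge-disjoint paths between $\rho$ and each other node $v$, so the type of the root plays no role. For $S\subseteq N\setminus\{\rho\}$, let $r(S)$ be the largest type in $S$.

A nonroot node of type at least 2 is a *core node*. An arc vector $y$ *covers $k$ at $v$* if $y^-(S)\ge k^-$ and $y^+(S)\ge k^+$ whenever $v\in S\subseteq N\setminus\{\rho\}$. At $\rho$ this condition is vacuous.

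No orientation of $K_4$ covers 3 at every node, since it would need seven arcs. The next theorem shows that this graph is the only obstruction. The version for a uniform requirement follows from Frank's orientation theorem [7] and the inequalities of [5]. On general graphs, Nash-Williams [18] guarantees only $\lfloor k/2\rfloor$ paths each way.

**Theorem 3.1.** *Let $\lambda(v)$ be the edge-connectivity between $\rho$ and $v$ in a series-parallel multigraph. Some orientation covers $\lambda(v)$ at every $v\ne\rho$.*

**Proof.** We use induction, ignoring isolated nodes. Some $v\neq\rho$ has at most two neighbors. Say it has $\mu+\eta$ edges to $s$ and $\mu$ edges to $t$, where $\eta\ge0$, and $\mu=0$ if $t$ does not exist.

Moving $v$ to the side of $s$ never enlarges a cut. Hence contracting $v$ into $s$ preserves $\lambda$ at the other nodes. Moreover, with $\lambda(\rho)=\infty$, the number $k=\lambda(v)$ satisfies
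$$k\le\lambda(s),\qquad k\le\lambda(t)+\eta,\qquad k\le2\mu+\eta.$$

Orient the contracted graph by induction. Use $\mu$ of the edges $sv$ to extend the arcs between $v$ and $t$ to directed paths between $s$ and $t$. Divide the other $\eta$ edges equally between the two directions. If one is left over, direct it into $v$ exactly when $k$ is odd.

Moving $v$ to the side of $s$ increases neither the indegree nor the outdegree of a set, so all nodes other than $v$ are covered. Let $v\in S\subseteq N\setminus\{\rho\}$. If $s\in S$, use $k\le\lambda(s)$. Otherwise, apart from the $\eta$ extra edges, at least $(k-\eta)^-$ arcs enter $S$ and at least $(k-\eta)^+$ leave it. This follows from the second inequality if $t\in S$ and from the third if not. The extra edges raise these counts to $k^-$ and $k^+$. ∎

Writing $q_{ij}=z_e/2+w_{ij}$, we obtain the following model.

**Rounded Bridge Formulation:**

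$$y^-(S)\ge\lceil r(S)/2\rceil,\quad y^+(S)\ge\lfloor r(S)/2\rfloor\quad\text{if }\rho\notin S,\ r(S)\ge2,\tag{3a}$$
$$q^-(S)\ge1\quad\text{if }\rho\notin S,\ r(S)\ge1,\tag{3b}$$
$$z_e=y_{ij}+y_{ji},\quad q_{ij},q_{ji}\ge z_e/2,\quad q_{ij}+q_{ji}\le x_e\le b_e\quad\text{for all }e=\{i,j\}.\tag{3c}$$

Constraint (3b) is automatic when $r(S)\ge2$. If every type is 0, 1, or even, then (3) is equivalent to (2), by taking $y_{ij}=z_e/2$. By the max-flow min-cut theorem, at most two commodities per node can replace the cut constraints.

**Theorem 3.2.** *On a series-parallel graph, formulation (3) is exact for the SND problem with arbitrary node types and integer bounds.*

Every design with $x\le b$ satisfies (3): split it as in Section 2 and apply Theorem 3.1 to $z$.

For the converse we drop the bounds and call $x$ *feasible* if it satisfies the rest of (3) for some $y$ and $q$. We call $x$ *roundable* if it is the mean of a random design $X$ with $\lfloor x\rfloor\le X\le\lceil x\rceil$. It suffices to prove that feasible vectors are roundable.

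In a rounding, $X_e$ has the law of $\lfloor x_e+\theta\rfloor$, with $\theta$ uniform on $[0,1)$. Resampling single coordinates therefore gives two facts.

- If $x'\le x$ and $x'$ is roundable, then so is $x$.
- Parallel edges may be merged, since a rounding of a sum splits into roundings of its terms.

We may also add edges of value zero and nodes of type zero. Finally, we use one known result.

**Theorem 3.3 (Prodon, Liebling, and Gröflin [19]; Goemans [9]).** *Let $G$ be series-parallel, with all types in $\{0,1\}$. If $q\ge0$ satisfies (3b), then the vector $(q_{ij}+q_{ji})$ dominates a convex combination of Steiner trees.*

## 4. OUTERPLANAR GRAPHS

Let $G$ be maximal outerplanar, with nodes $\rho=0,1,\dots,n$ in order on its outer cycle. In the planar dual, split the outer face into $n+1$ leaves, with leaf $j$ attached to the edge $\{j,j+1\}$ (indices mod $n+1$). The result is a tree $T$ with edge set $E$.

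An edge $\{\alpha,\beta\}$ with $\alpha<\beta$ separates the leaves $\alpha,\dots,\beta-1$ from the others. So for $i<j$, the path between leaves $i$ and $j$ is the cut of the *interval* $S=\{i+1,\dots,j\}$. Every minimal cut of $G$ has this form.

Put $f(i,j)=f(j,i)=r(S)$ and $f(i,i)=0$. Then $f(i,j)\le\max\{f(i,k),f(k,j)\}$. A design is an integer length function on $T$ under which leaves $i$ and $j$ are at distance at least $f(i,j)$. Let $m(i,j)=f(i,j)^-$ if $i<j$, and $m(i,j)=f(i,j)^+$ otherwise.

### 4.1. Random Labels

We assign random labels to the nodes of $T$. The construction draws on directed tight spans [11] and on transportation relaxations for metric labeling [2].

A *label* is a pair $(h,i)$ consisting of an integer $h\ge0$ and a leaf $i$. Define
$$d\big((h,i),(h',j)\big)=\max\{|h-h'|,\ f(i,j)-h-h'\}.$$
The inequality for $f$ gives the triangle inequality for $d$. We identify labels at distance zero. Thus $(h,i)$ depends only on $h$ and on the *$h$-cluster* $\{j:f(i,j)\le 2h\}$, which is a set of consecutive leaves. For two random labels, let $\bar d$ be the least expected distance over all couplings.

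For a real vector $U$ indexed by the leaves, let
$$H_U(j)=\max_k\{m(k,j)+U(j)-U(k)\}.$$
Then $H_U\ge0$ and
$$H_U(i)+H_U(j)\ge f(i,j).\tag{4}$$
For integer $U$, let $\psi(U)=(H_U(j),j)$, where $j$ minimizes $H_U$. By (4), the choice of $j$ is immaterial. For real $U$, let $\Psi(U)=\psi(\lfloor U+\theta\rfloor)$, using the same $\theta$ in every coordinate. The law of $\Psi(U)$ is continuous in $U$ and is unchanged when a constant is added to $U$.

**Lemma 4.1.**

1. *Any two possible values of $\Psi(U)$ are at distance at most 1.*
2. *If $H_U(j)=0$, then $\Psi(U)=(0,j)$.*
3. *If $I$ is a cyclically consecutive set of leaves and $\sigma\ge0$, then $\bar d(\Psi(U),\Psi(U-\sigma\mathbf 1_I))\le\sigma$.*

**Proof.** The number
$$H_{\lfloor U+\theta\rfloor}(j)=\lfloor U(j)+\theta\rfloor-\big\lfloor \min_k\{U(k)-m(k,j)\}+\theta\big\rfloor$$
has mean $H_U(j)$ and equals the floor or ceiling of that mean. This gives part 2.

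Let $j_0$ minimize $H_U$, and put $h=\lfloor H_U(j_0)\rfloor$. The possible labels are $(h+1,j_0)$ and labels $(h,j)$ with $H_U(j)<h+1$. By (4), any two such leaves $j$ have $f\le2h+1$. This gives part 1.

For an $h$-cluster $C$, let $i_C$ minimize $U$ on $C$. If $k\notin C$, then $m(k,\cdot)$ is constant on $C$. If $k\in C$, it is at most $h$ on $C$. Hence $\Psi(U)=(h,i_C)$ exactly when $H_{\lfloor U+\theta\rfloor}(i_C)=h$. This event has probability
$$\pi_C=\max\{0,\ h+1-H_U(i_C)\}.$$
Call $C$ *active* if $\pi_C>0$.

Now decrease $U$ on $I$ at unit rate. Exclude the finitely many times at which a coordinate in $I$ and a coordinate outside $I$ differ by an integer. Between excluded times we can keep fixed the number $h$, the active clusters, the leaves $i_C$, and maximizers $k_C$ in the definition of $H_U(i_C)$. For an active cluster, $\pi_C$ changes at rate $\mathbf 1_I(i_C)-\mathbf 1_I(k_C)$.

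We claim that no two active clusters have the same nonzero rate. Given the claim, probability moves at total rate at most 1 among labels at mutual distance 1, and part 3 follows.

Suppose $C$ and $C'$ contradict the claim. Write $i=i_C<i'=i_{C'}$, $k=k_C$, and $k'=k_{C'}$. Then $f(i,i')=2h+1$. The set $I$ separates $i,i'$ from $k,k'$. Consequently there are no ties in the comparisons below, and $k,k'$ lie either both between $i$ and $i'$ or both outside $[i,i']$.

In the first case, $m(k,i)\le h=m(i',i)$, so maximality of $k$ gives $U(k)<U(i')$. Hence $k\notin C'$ and $m(k,i')=h+1$. Then $H_U(i')>h+1$, although $C'$ is active.

In the second case, maximality of $k'$ gives
$$m(k',i')-U(k')>h+1-U(i).$$
If $k'\in C$, this says that $U(k')<U(i)$. If $k'\in C'$, then $H_U(i')\le h+U(i')-U(k')<h$. Otherwise $m(k',i)=m(k',i')$, and so $H_U(i)>h+1$. All three conclusions are impossible. ∎

### 4.2. Rounding on the Dual Tree

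**Proposition 4.2.** *Suppose $y\ge0$ satisfies $y^\pm(S)\ge r(S)^\pm$ for every interval $S$, including those with $r(S)=1$. Then the vector $z_e=y_{ij}+y_{ji}$ is roundable.*

**Proof.** Give the edge $\{\alpha,\beta\}$ of $T$, where $\alpha<\beta$, length $y_{\beta\alpha}$ toward the leaves $\alpha,\dots,\beta-1$ and length $y_{\alpha\beta}$ in the opposite direction. By hypothesis, the directed distance from leaf $i$ to leaf $j$ is at least $m(i,j)$.

Let $U_u(i)$ be the directed distance from leaf $i$ to the node $u$ of $T$. By Lemma 4.1(2), $\Psi(U_j)=(0,j)$ at each leaf $j$. If $e=uv$ and $I$ is the set of leaves on the side of $v$, then $U_v=U_u-z_e\mathbf 1_I$ up to a constant. Hence $\bar d(\Psi(U_u),\Psi(U_v))\le z_e$.

Among the optimal couplings for $e$, take one that minimizes the mean of $d^2$. Suppose two pairs in its support have distances $\ell$ and at least $\ell+2$. By Lemma 4.1(1), the second distance is $\ell+2$, and exchanging partners gives two pairs at distance $\ell+1$. This contradicts the choice of coupling. So the distance takes at most two consecutive values.

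Since $T$ is a tree, the couplings on its edges extend to a joint law. Let $X_e$ be the distance between the labels at the ends of $e$. By the triangle inequality, $X$ is a design. It is a rounding of its mean, and that mean is at most $z$. ∎

**Proposition 4.3.** *On an outerplanar graph, every feasible $x$ is roundable.*

**Proof.** Give $T$ the lengths $z$. Call a point of $T$ *shallow* if its distance from some leaf is less than 1, and let $z^0_e$ be the length of the shallow part of $e$. Every interval has $z^0(\delta S)\ge\min\{2,z(\delta S)\}$. With $w=q-z/2$, the arc vector $z^0/2+w$ therefore satisfies the hypothesis of Proposition 4.2 for the types $\min\{r_v,2\}$.

Now apply the preceding construction to $y$ and the types $r'_v=\max\{r_v-2,0\}$, writing $m',H',\Psi'$ for its ingredients. Extend $U_u$ to points $u$ inside edges by dividing lengths proportionally.

Suppose $u$ is at distance less than 1 from leaf $j$. Let $j'$ minimize $U_u$ on $C=\{i:f(i,j)\le1\}$. For $i\notin C$ we have $m'(i,j')=m(i,j)-1$. By (3a), $m(i,j)-U_u(i)$ is at most the directed distance from $u$ to $j$. Therefore
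$$m'(i,j')+U_u(j')-U_u(i)\le \operatorname{dist}_z(u,j)-1<0.$$
For $i\in C$ the left side is also nonpositive. Thus $H'_{U_u}(j')=0$, and $\Psi'(U_u)$ is deterministic. By continuity it is constant along shallow segments.

The construction therefore gives a random design for $r'$ whose mean is at most $z-z^0$. Orient its outcomes by Theorem 3.1, average them, and add $z^0/2+w$. The resulting arc vector satisfies the hypothesis of Proposition 4.2 for $r$, and its edge totals are at most $x$. ∎

## 5. SERIES-PARALLEL GRAPHS

### 5.1. Decomposing the Graph

Let $(x,y,q)$ be feasible. By adding zero edges, we may assume that $G$ is a 2-tree, that is, a maximal series-parallel graph. Its *excess* is $\sum_e\max\{0,\Delta_e-2\}$, where $\Delta_e$ counts the triangles containing $e$. We use induction on the excess and then on $|N|$. A 2-tree of excess zero is outerplanar, so assume that the excess is positive.

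Suppose a nonroot node of type 0 has degree two. Replace its two edges by one, taking the smaller value of $y$ and of $q$ in each direction. This preserves feasibility. A rounding of the smaller instance lifts by copying the new edge onto both old ones. We may therefore assume that no such node exists.

Choose an edge $st$ that lies in at least three triangles. Then $G-\{s,t\}$ has at least three components. So $G$ is the union of three edge-disjoint *parts* $G_1,G_2,G_3$ that share only $s$ and $t$, each containing some other node.

If $\rho\in\{s,t\}$, take $\rho=s$, call all three parts *free*, and put $R=\infty$. Otherwise let $\rho$ lie in $G_3$, call $G_1$ and $G_2$ free, and let $R$ be the largest type in $G_1\cup G_2$. Every free part has a node of degree two other than $s$ and $t$, and this node has positive type.

Our *auxiliary instances* replace one or two parts by an edge $st$, or two parts by a path from $s$ to $t$. They are rooted at $\rho$ if they contain it, and at $s$ otherwise. After we merge parallel edges and add zero edges, they are 2-trees of smaller excess. Hence their feasible vectors are roundable. Unless we specify otherwise, new edges have $q=z/2$, and their value is $x_e=q_{ij}+q_{ji}$.

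All sets below exclude the root. A *$t$-set* contains $t$ but not $s$, an *$s$-set* contains $s$ but not $t$, and an *$st$-set* contains both. In an auxiliary instance, sets of old nodes avoiding $s$ and $t$ keep their cut values. The cut values of an $st$-set are at least those of the corresponding $st$-set of $G$ that contains the deleted parts. We use these two facts without further mention.

Let $L$ be a part or a union of parts. A subscript $L$ restricts a cut value to the edges of $L$, and a subscript $j$ stands for $G_j$. Let $p_L^\pm$ be the minimum of $y^\pm_L$ over $t$-sets, attained by a set $S_L^\pm$ of nodes of $L$. Put
$$p_L=p_L^-+p_L^+,\qquad P^\pm=p_1^\pm+p_2^\pm+p_3^\pm .$$
Thus $P^\pm$ is the minimum of $y^\pm$ over the $t$-sets of $G$. If $s\ne\rho$, bars denote the same quantities for $s$-sets. For free $L$, complementation gives $\bar p_L^\pm=p_L^\mp$.

Cut functions are submodular, and $y^\pm(S\setminus S')\le y^\pm(S)+y^\mp(S')$. Let $v$ be a core node of $L$ in a $t$-set $S$. Applying (3a) to the nodes of $L$ in $S\setminus S_L^\mp$ gives
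$$y_L^\pm(S)\ge r_v^\pm-p_L^\mp\qquad\text{if }v\notin S_L^\mp.\tag{5}$$

Call a core node of a part $L$ *near*, *split*, or *far* according as it lies in both, one, or neither of $S_L^-$ and $S_L^+$.

**Lemma 5.1.** *Let $v$ denote a core node of a part $L$.*

1. *If $v$ is split, then $r_v\le2\lfloor p_L\rfloor+1$. In particular, $p_L\ge1$.*
2. *If $v$ is near, then $y$ covers $r_v$ at $t$. If $v$ is far and $L$ is free, then $y$ covers $r_v$ at $s$.*
3. *Replace the other parts by an edge or path with $y\ge p_L^+$ toward $t$ and $y\ge p_L^-$ toward $s$. Then the $t$-sets meet the requirements of the far nodes. If $L$ is not free, each $y$-cut value of an $s$-set $S$ is at least the corresponding value of some $st$-set of $G$ that contains the free parts and the old nodes of $S$.*
4. *If $L$ is not free, $R\ge2$, and $P^-,P^+\ge p_L$, then $y$ covers $R$ at $s$.*

**Proof.** For part 1, apply (5) to whichever of the sets $S_L^\pm$ contains $v$. This gives $r_v^+\le p_L$.

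For part 2, let $v$ be near. The $t$-set $\bigcup_jS_j^\pm$ contains $v$, so $P^\pm\ge r_v^\pm$. Let $S$ be an $st$-set. If $L$ is free, adding its nodes to $S$ does not increase either cut value. If $L$ is not free, then $S\cap S_L^\pm$ is a $t$-set, and submodularity gives $y_L^\pm(S)\ge y_L^\pm(S\cup S_L^\pm)\ge r_v^\pm$. The statement about far nodes follows by exchanging $s$ and $t$.

The first assertion of part 3 is (5). The second follows from $y_L^\pm(S)+p_L^\pm\ge y_L^\pm(S\cup S_L^\pm)$.

In part 4, the free parts carry $P^--p_L^-\ge p_L^+$ toward $t$ and $P^+-p_L^+\ge p_L^-$ toward $s$. So the same inequality applies in $G$. ∎

### 5.2. Joining Two Roundings

**Lemma 5.2.** *Let $W$ consist of one or two free parts, and let $V$ consist of the remaining parts. Add an edge $st$ to each, with values that sum to an integer $K$. Raise types so that:*

- *in the instance on $W$, node $t$ has type $K$;*
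- *in the instance on $V$, node $s$ is the root or has type at least every original type in $W$;*
- *in the instance on $V$, node $t$ has type $K$ or type at least every original type in $W$.*

*If both auxiliary vectors are roundable, then so is $x$.*

**Proof.** Couple the roundings so that the new edges have values $\xi$ in $V$ and $K-\xi$ in $W$. The type of $t$ forces $W$ to contribute at least $\xi$ to every cut separating $s$ and $t$. Hence $W$ can replace the new edge of $V$.

The only constraints left to check are those of nodes of $W$ on $t$-sets, when $t$ has type $K$ in $V$. In that case $V$ contributes at least $K-\xi$ to each such cut, so it can replace the new edge of $W$. ∎

**Corollary 5.3.** *Let $s\ne\rho$ and $W=G_1\cup G_2$. Replace $W$ by an edge with $y_{st}=p_W^-$ and $y_{ts}=p_W^+$, and give $s$ and $t$ type $R$. If this instance is feasible, then $x$ is roundable.*

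**Proof.** Take a large even $K$. Add to $W$ an edge with $y_{st}=K/2-p_W^-$ and $y_{ts}=K/2-p_W^+$. Both $y$-cut values of every $t$-set are then at least $K/2$, so Lemma 5.2 applies. ∎

### 5.3. Balancing the Orientation

In this subsection and the next, $R\ge2$. If $s\ne\rho$, name $s$ and $t$ so that $p_3\le\bar p_3$. Define
$$p=\min_jp_j,\qquad \lambda=p_1+p_2+p_3,\qquad \nu=\lambda-\max_jp_j,\qquad g=\min\{\lambda/2,\nu\}.$$
If $g\ge1$, put
$$k=\min\{R,\ \lfloor\lambda\rfloor,\ 2\lfloor p\rfloor+2\}\ge2,\qquad\kappa^\pm=k^\pm.$$
If $g<1$, put $\kappa^\pm=g$. Since $\nu\ge\max\{2p,g\}$, in both cases
$$\kappa^\pm\le\nu,\qquad \kappa^\pm\le R^\pm,\qquad \kappa^-+\kappa^+\le\lambda .\tag{6}$$
The analogues of $\lambda$ and $\nu$ for $s$-sets are no smaller, so (6) holds for them too.

**Lemma 5.4.** *Without changing $z$ or $q$, we can choose $y$ so that $P^\pm\ge\kappa^\pm$ and, if $s\ne\rho$, also $\bar P^\pm\ge\kappa^\pm$.*

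**Proof.** Within the free parts, reverse $\tau$ units of flow from $s$ to $t$, or $-\tau$ units from $t$ to $s$ if $\tau<0$. On $t$-sets this subtracts $\tau$ from $y^-$ and adds $\tau$ to $y^+$. On $s$-sets it does the opposite. It changes neither the other cuts nor the numbers $p_j$.

The values of $\tau$ for which the reversal is possible and preserves (3a) form a closed interval $J$ containing 0. Each desired inequality defines a half-line. By Helly's theorem on the line, it suffices to show that these intervals meet in pairs. If $s=\rho$, omit all statements about $s$-sets and barred quantities.

Opposite half-lines meet because of (6) and the inequalities
$$P^-+P^+=\lambda,\qquad \bar P^-+\bar P^+\ge\lambda,\qquad P^\pm+\bar P^\pm\ge p_1+p_2+R^\pm\ge2\kappa^\pm .$$
For the last of these, take the union of a minimizing $t$-set, a minimizing $s$-set, and the free parts.

It remains to show that at each end of $J$, the quantities that increase toward that end have reached their targets. If the flow available for reversal is exhausted, those quantities are at least $\nu$. Otherwise a decreasing constraint is tight. By symmetry, assume that $y^\pm(S)=r_v^\pm$ for a $t$-set $S$ and a core node $v\in S$. We must prove $P^\mp\ge\kappa^\mp$ and $\bar P^\pm\ge\kappa^\pm$.

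Take the union of $S$, a minimizing $s$-set, and the free parts. Its constraint gives $r_v^\pm\le r_v^\pm+\bar P^\pm-p_1-p_2$. Hence $\bar P^\pm\ge\nu$.

Let $v$ lie in $G_j$. If $v\notin S_j^\mp$, then (5) gives $r_v^\pm\ge r_v^\pm-p_j^\mp+P^\pm-p_j^\pm$. Thus $P^\pm\le p_j$, and so $P^\mp\ge\nu$.

If $v\in S_j^\mp$, then $P^\mp\ge r_v^\mp\ge1$ and $P^\pm\le r_v^\pm$. Suppose $P^\mp<\kappa^\mp$. Then $g\ge1$ and $r_v<k$, so $P^\pm\le\kappa^\pm$. This gives $\lambda<\kappa^-+\kappa^+$, contrary to (6). ∎

### 5.4. The Case $R\ge2$

Choose $y$ as in Lemma 5.4. Every $st$-set meets the requirement $R$. So if $g\ge1$, then $y$ covers $k$ at both $s$ and $t$. Once each of $s$ and $t$ is a core node or the root, (3b) needs no further checking in an instance formed with a new edge.

**Case 1: $g\ge1$ and $k=R$.** Corollary 5.3 applies.

**Case 2: for some part $L$, $y$ covers $k_0=2\lfloor p_L\rfloor+2$ at both $s$ and $t$.** This includes the situation $g\ge1$, $k=2\lfloor p\rfloor+2$.

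If $L$ is free, put $W=L$. By Lemma 5.1(1) and (2), after exchanging $s$ and $t$ if necessary, $y$ covers every type in $W$ at $s$. No exchange is needed when $s=\rho$. If $L$ is not free, put $W=G_1\cup G_2$. Lemma 5.1(4) then gives the same conclusion.

Raise the type of $s$ to the maximum of $k_0$ and the types in $W$. Raise the type of $t$ to $K$, the maximum of $k_0$ and the types of the near nodes of $L$. The vector $y$ covers both new types, and every node of $L$ with type above $K$ is far.

Replacing $L$ by an edge with $y_{st}=p_L^-$ and $y_{ts}=p_L^+$ preserves feasibility. For the other instance, add to $L$ an edge with
$$y_{st}=K^--p_L^-\ge p_L^+,\qquad y_{ts}=K^+-p_L^+\ge p_L^- .$$
Its $t$-sets meet the requirement $K$, and Lemma 5.1(3) gives the remaining constraints. Lemma 5.2 applies.

**Case 3: $g\ge1$ and $k=\lfloor\lambda\rfloor<\min\{R,2\lfloor p\rfloor+2\}$.** Here $3\lfloor p\rfloor\le k\le2\lfloor p\rfloor+1$ and $k\ge2$. Thus $k=3$, and $1\le p_j<2$ for every $j$. Near and split nodes have type at most 3, so $y$ covers $R$ at $s$. Give $t$ type 3 and, unless it is the root, give $s$ type $R$.

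Add to each $G_j$ an edge of value 2, with $y_{ts}=p_j^-$ and $y_{st}=2-p_j^-\ge p_j^+$. The $t$-sets have $y^-\ge2$ and $y^+\ge1$, and Lemma 5.1(3) gives the remaining constraints.

Round the three instances independently. Each part contributes at least 1 to every $t$-set, and each free part does so for every $s$-set as well. Hence the other two parts can replace each new edge, and the union is a design.

**Case 4: $g<1$.** We first arrange that $y$ covers $R$ at $s$. This is vacuous if $s=\rho$, and it follows from Lemma 5.1(4) if $p_3\le g$. Otherwise $g=p_1+p_2<p_3\le\bar p_3$, so exchanging $s$ and $t$ preserves both $g$ and the conclusion of Lemma 5.4. The free parts have no split nodes, so Lemma 5.1(2) gives the claim after a possible exchange. Give $s$ type $R$ unless it is the root.

If $y$ covers 2 at $t$, then Case 2 applies. So assume that it does not. There are then no near nodes, and every core node of a part with $p_j\le g$ is far.

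Put $\gamma_j=\min\{p_j,g\}$, so that $\gamma_1+\gamma_2+\gamma_3=2g$. Let $Q_j\ge p_j/2$ be the minimum of $q_j^-$ over $t$-sets, and put $\pi=\min\{1,\sum_jQ_j\}\ge g$. Choose numbers $u_j$ with
$$0\le u_j\le Q_j-\gamma_j/2,\qquad u_1+u_2+u_3=\pi-g .$$

Fix $j$. If $p_j\le g$, let $\gamma^\pm=p_j^\mp$. Otherwise let $\gamma^\pm=P^\pm-p_j^\pm$. In both cases $\gamma^-+\gamma^+=\gamma_j$ and $p_j^\pm\ge\gamma^\mp$. In the second case the inequality follows from $P^\pm\ge g$.

Add to $G_j$ a path $s,a,a',t$, where $a$ has type 2 and $a'$ has type 1, with the following values.

| Edge | $y$ toward $t$ | $y$ toward $s$ | $q$ toward $t$ | $q$ toward $s$ | $x$ |
|---|---|---|---|---|---|
| $sa$ | $1-\gamma^+$ | $1-\gamma^-$ | $1-\gamma_j/2$ | $1-\gamma_j/2$ | $2-\gamma_j$ |
| $aa'$ | $\gamma^-$ | $\gamma^+$ | $1-u_j-\gamma_j/2$ | $\gamma_j/2$ | $1-u_j$ |
| $a't$ | $\gamma^-$ | $\gamma^+$ | $\pi-u_j-\gamma_j/2$ | $u_j+\gamma_j/2$ | $\pi$ |

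We check that this instance is feasible.

- Constraints (3c) hold because $u_j+\gamma_j\le\pi\le1$.
- The old core nodes satisfy (3a). If $p_j\le g$, this follows from Lemma 5.1(3). Otherwise the path carries exactly what the deleted parts carried across a minimum $t$-set.
- The sets $\{a\}$, $\{a'\}$, and $\{a,a'\}$ meet their requirements.
- A $t$-set containing $a$ has $y^\pm\ge1-\gamma^\mp+p_j^\pm\ge1$.
- A $t$-set containing $a'$ but not $a$ has $q^-\ge1-u_j-\gamma_j/2+Q_j\ge1$.
- Any other $t$-set $S$ has $q^-\ge q_j^-(S)+\pi-Q_j$. This is at least 1 when $\pi=1$. When $\pi<1$, it is the value in $G$ of a $t$-set that agrees with $S$ on $G_j$.

In a rounding, the path can take only the values
$$(1,1,1),\quad(2,0,1),\quad(2,1,0),\quad(2,1,1).$$
The means force the probabilities of these states to be $\gamma_j$, $u_j$, $1-\pi$, and $\pi-\gamma_j-u_j$. In the first two states, the requirement of $a$ or $a'$ forces $G_j$ to contribute at least 1 to every $t$-set.

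Couple the three roundings as follows.

- For each $j$, with probability $g-\gamma_j$, part $j$ has state $(2,1,1)$ and the other two have state $(1,1,1)$.
- For each $j$, with probability $u_j$, part $j$ has state $(2,0,1)$ and the other two have state $(2,1,1)$.
- With probability $1-\pi$, all three parts have state $(2,1,0)$.

These probabilities sum to 1 and have the required marginals. Each path has capacity 0 or 1 between $s$ and $t$. Whenever its capacity is 1, another part is in one of the first two states and can replace it. The union is therefore a design.

### 5.5. The Case $R=1$

Put $W=G_1\cup G_2$. Let $n^-,n^+\ge0$ be the least numbers for which (3a) holds when $W$ is replaced by an edge with $y_{st}=n^-$ and $y_{ts}=n^+$. Then $n^\pm\le p_W^\pm$. With $\gamma=n^-+n^+$, we claim that every $s$-set and every $t$-set satisfies
$$z_3(\delta S)\ge\min\{\gamma,\,2-\gamma\}.\tag{7}$$

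If $S$ contains a core node, then $z_3(\delta S)+\gamma\ge2$. Otherwise, by symmetry, let $S$ be a $t$-set. A positive $n^\pm$ is determined by a tight constraint on a $t$-set or an $s$-set $S'$. Apply (3a) in $G_3$ to $S'\setminus S$ in the first case and to $S'\cup S$ in the second. Either way we obtain $n^\pm\le y_3^\mp(S)$, which proves (7).

Suppose $\gamma\ge1$. In the instance of Corollary 5.3, every cut separating $s$ and $t$ then has $z\ge2$. Every $st$-set satisfies (3b), because $W$ contains a required node. So the corollary applies.

Suppose now that $\gamma<1$. Let $Q_t$ be the minimum of $q_3^-$ over $t$-sets. Let $e_t$ be the maximum of $\gamma/2$ and the numbers $1-q_3^-(S)$, where $S$ ranges over the $t$-sets of $G_3$ that contain a required node. Put $\sigma_t=\min\{Q_t,1-e_t\}$. Define $Q_s,e_s,\sigma_s$ symmetrically. By feasibility, $q_W^-\ge e_t$ on $t$-sets and $q_W^-\ge e_s$ on $s$-sets.

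For a $t$-set $S$ and an $s$-set $S'$, applying (3b) to their union with $W$ gives $q_3^-(S)+q_3^-(S')\ge1$. Together with (7), this yields
$$Q_s+Q_t\ge1,\qquad e_s\le Q_t,\qquad e_t\le Q_s.$$
We also have $e_s+e_t\le1$. Indeed, either both equal $\gamma/2$, or one of them, say $e_t$, is at most $1-Q_t\le1-e_s$. These four inequalities give $\sigma_s+\sigma_t\ge1$.

**The outer instance.** Add to $G_3$ a path $s,a,a',t$, with $a$ and $a'$ of type 1. On each of its edges, let $y=n^-$ toward $t$ and $y=n^+$ toward $s$. Set
$$(q_{sa},q_{aa'},q_{a't})=(\sigma_s,1-\sigma_t,e_t),\qquad (q_{ta'},q_{a'a},q_{as})=(\sigma_t,1-\sigma_s,e_s).$$
Both triples are nonincreasing and have entries at least $\gamma/2$.

The nonempty subsets of $\{a,a'\}$ satisfy (3b). A $t$-set meeting $\{a,a'\}$ receives at least $1-\sigma_t+Q_t\ge1$. Any other $t$-set receives $e_t$ from the path, which suffices by definition. The $s$-sets are symmetric. So the instance is feasible, and hence roundable.

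Each path edge is rounded to 0 or 1, and at most one is absent. The edges $sa$ and $a't$ are absent with probabilities $1-\sigma_s-e_s$ and $1-\sigma_t-e_t$. No edge is absent with probability $e_s+e_t$.

**The inner instance.** Add to $W$ a path $s,h,\rho',h',t$, with $\rho'$ as the root. Give $h$ and $h'$ type 1, and give $s$ and $t$ type 0. Set
$$q_{\rho'h'}=1-e_t,\qquad q_{h'\rho'}=0,\qquad q_{h't}=\sigma_t,\qquad q_{th'}=e_t,$$
and define $q$ symmetrically on the side of $s$.

We check (3b). A set containing $h'$ but not $t$, or $h$ but not $s$, receives 1. An $st$-set receives at least $\sigma_s+\sigma_t$. A $t$-set containing $h'$ receives at least $(1-e_t)+e_t$. Any remaining $t$-set $S$ with a required node receives $\sigma_t+q_W^-(S)$, which is at least 1 for either value of $\sigma_t$. The $s$-sets are symmetric. By Theorem 3.3, this instance is roundable.

Again at most one path edge is absent, and every required node of $W$ is joined within $W$ to $s$ or $t$. Couple the two roundings by matching the following events. The two events in each row have equal probability.

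| Outer event | Inner event | What $W$ provides |
|---|---|---|
| No edge absent | $\rho'h$ or $\rho'h'$ absent | A path from $s$ to $t$ |
| $a't$ absent | $h't$ absent | All its required nodes joined to $s$ |
| $sa$ absent | $sh$ absent | All its required nodes joined to $t$ |
| $aa'$ absent | No edge absent | Each required node joined to $s$ or $t$ |

In the first row, $W$ replaces the outer path, and both $s$ and $t$ reach $\rho$. In the other rows the outer path carries nothing between $s$ and $t$. There the requirements of $a$ and $a'$ show that $G_3$ joins $\rho$ to $s$, to $t$, or to both, respectively. In every case the union is a design.

This completes the induction and the proof of Theorem 3.2. ∎

## 6. LIMITS OF THE FORMULATIONS

**Theorem 6.1.** *Consider the SND problems on a graph $G$ whose types are 0, 1, or even, with arbitrary integer bounds and a root of largest type.*

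1. *The directed cut formulation (1) is exact for all of them if and only if $G$ is outerplanar.*
2. *The bridge formulation (2) is exact for all of them if and only if $G$ is series-parallel.*

**Proof.** Proposition 4.2 and Theorem 3.2 give sufficiency.

On $K_4$, give every node type 2 and every edge bound 1. Let the edges at $\rho$ cost 0 and the others cost 1. The vector equal to 1 on the former and 1/2 on the latter satisfies (2), and hence (1), at cost 3/2. Every design costs at least 2.

On $K_{2,3}$, let $\rho$ and a node $v$ of type 1 be adjacent to nodes $u_1,u_2,u_3$ of type 2. Let the edges $\rho u_i$ cost 1 and the edges $u_iv$ cost 2, all with bound 2. The values
$$y_{\rho u_i}=5/6,\qquad y_{u_i\rho}=2/3,\qquad y_{u_iv}=1/3,\qquad y_{vu_i}=1/6$$
satisfy (1) at cost 15/2. Every solution of (2), and hence every design, costs at least
$$\sum_i z(\delta\{u_i\})+z(\delta\{v\})+2w^-(\{v\})\ge8.$$

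Each example extends to any graph that has it as a minor. Give the contracted edges cost 0, bound 2, and value 1 in each direction. Give the deleted edges bound 0 and the additional nodes type 0. ∎

The restriction to node types is also needed. Magnanti and Raghavan [14, Section 3.2.1] conjectured that for unitary problems the projection of (1) does not depend on the root.

**Proposition 6.2.** *There is a unitary problem on an outerplanar graph, with requirements in $\{1,2\}$, for which the value of (1) depends on the root and (2) is not exact for one of the roots.*

**Proof.** Take nodes $1,\dots,5$, with $r_{12}=r_{34}=2$ and all other requirements equal to 1. Edge 12 costs 0, edges $13,15,34,35,45$ cost 1, and all bounds are 2. With root 1, the values
$$z_{12}=2,\qquad z_{34}=3/2,\qquad z_{35}=z_{45}=w_{13}=w_{15}=1/2$$
satisfy (2), and hence (1), at cost 7/2. With root 3, formulation (1) requires one unit to enter each of $\{1,2\}$, $\{3\}$, $\{4\}$, and $\{5\}$. Its value, and therefore the cost of every design, is at least 4. ∎

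## 7. CONCLUDING REMARKS

Giving bridges their own variables can raise the directed bound by a factor approaching 3/2, and never by more. For node types on series-parallel graphs, this change and the rounding of odd requirements together close the gap entirely. The rounding is specific to these graphs, whereas the bridge formulation (2) is valid on all graphs.

We have not tested (2) computationally. Proposition 6.2 also suggests a further question. A problem with several separate cores may need a root for each of them, as in the Steiner forest model of [14]. We do not know whether a model of that kind is exact on series-parallel graphs.

## REFERENCES

[1] M. Baïou and A.R. Mahjoub, Steiner 2-edge connected subgraph polytopes on series-parallel graphs, SIAM J Discrete Math 10 (1997), 505–514.

[2] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, A linear programming formulation and approximation algorithms for the metric labeling problem, SIAM J Discrete Math 18 (2005), 608–625.

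[3] S. Chopra, Polyhedra of the equivalent subgraph problem and some edge connectivity problems, SIAM J Discrete Math 5 (1992), 321–337.

[4] M. Didi Biha, H. Kerivin, and A.R. Mahjoub, On the polytope of the (1,2)-survivable network design problem, SIAM J Discrete Math 22 (2008), 1640–1666.

[5] M. Didi Biha and A.R. Mahjoub, k-edge connected polyhedra on series-parallel graphs, Oper Res Lett 19 (1996), 71–78.

[6] M. Didi Biha and A.R. Mahjoub, Steiner k-edge connected subgraph polyhedra, J Combin Optim 4 (2000), 131–144.

[7] A. Frank, On the orientation of graphs, J Combin Theory Ser B 28 (1980), 251–261.

[8] M.X. Goemans, Analysis of linear programming relaxations for a class of connectivity problems, PhD thesis, Massachusetts Institute of Technology, 1990.

[9] M.X. Goemans, Arborescence polytopes for series-parallel graphs, Discrete Appl Math 51 (1994), 277–289.

[10] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, Math Program 69 (1995), 335–349.

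[11] H. Hirai and S. Koichi, On tight spans for directed distances, Ann Comb 16 (2012), 543–569.

[12] H. Kerivin and A.R. Mahjoub, On survivable network polyhedra, Discrete Math 290 (2005), 183–210.

[13] M. Labbé, G. Laporte, I. Rodríguez Martín, and J.J. Salazar González, The ring star problem: Polyhedral analysis and exact algorithm, Networks 43 (2004), 177–189.

[14] T.L. Magnanti and S. Raghavan, Strong formulations for network design problems with connectivity requirements, Networks 45 (2005), 61–79.

[15] A.R. Mahjoub, Two-edge connected spanning subgraphs and polyhedra, Math Program 64 (1994), 199–208.

[16] F. Margot, Composition de polytopes combinatoires: une approche par projection, PhD thesis, École Polytechnique Fédérale de Lausanne, 1994. (Source of the principle, used in Section 5, of joining two polytopes along a common simplex of states.)

[17] R.K. Martin, R.L. Rardin, and B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper Res 38 (1990), 127–138.

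[18] C.St.J.A. Nash-Williams, On orientations, connectivity and odd-vertex-pairings in finite graphs, Can J Math 12 (1960), 555–567.

[19] A. Prodon, T.M. Liebling, and H. Gröflin, Steiner's problem on two-trees, Technical report RO 850315, École Polytechnique Fédérale de Lausanne, 1985.

[20] S. Raghavan, Low-connectivity network design on series-parallel graphs, Networks 43 (2004), 163–176.
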